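\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\kmin}{k_{\min}}
\newcommand{\kmax}{k_{\max}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{On the choice of norm in stopping criteria for warm-started nested primal-dual iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The interaction between an inner loop starting rule and an inner loop stopping rule is studied for a nested primal-dual proximal-gradient algorithm. Chen and Loris showed that a warm start guarantees convergence when all inner loops have the same length. Here the length is decided, between prescribed bounds, by the familiar test that two successive dual iterates differ by at most $\epsilon$, and $\epsilon$ is never decreased. The outcome depends on the norm used in the test. For the Euclidean norm and at least two iterations per inner loop, the algorithm converges to an exact minimizer for every $\epsilon>0$, under standard qualification conditions and without strong convexity. For every norm that is not a multiple of the Euclidean one, there is a strongly convex problem in two variables on which the algorithm cycles, although it converges when the extra inner iterations requested by the test are omitted. A fixed tolerance on the duality gap fails in the same way.
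\end{abstract}

\section{Introduction}

Many optimization algorithms contain a step that can only be carried out by another iterative algorithm. A standard example arises for the problem
\begin{equation}\label{eq:problem}
\min_{u\in\R^d} f(u)+g(Au)+h(u),
\end{equation}
where $f$ is convex and smooth, $A$ is linear, and $g$ and $h$ are convex functions with simple proximal operators. The proximal-gradient algorithm \cite{CW} reads
\begin{equation}\label{eq:proxgrad}
u_{n+1}=\prox_{\alpha h+\alpha g\circ A}(u_n-\alpha\nabla f(u_n)).
\end{equation}
Its proximal operator rarely has a closed form. It is usually approximated by an inner loop $v_n^0,v_n^1,\ldots$ on a dual variable, as is done for total variation deblurring in \cite{BT}.

The classical way of securing convergence is to let the inner errors tend to zero. One may prescribe tolerances that decrease sufficiently fast \cite{CW,SLB,RC}, or tie the tolerance to the progress of the outer loop \cite{SS,ES,BLPP}. The contrast between relative and absolute tolerances is examined for general fixed point schemes in \cite{Birken}.

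Chen and Loris \cite{CL} found a different way. They start each inner loop where the previous one ended, run it for a fixed number of steps, and prove convergence whatever that number is. Their result has been extended to inertial, variable metric and preconditioned outer loops \cite{BPR,ABDPR,ADKS}. A fixed and sufficiently large number of warm-started inner steps is used for another primal-dual method in \cite{LXY}. In all of these works the inner loop length is chosen in advance. In their conclusions, Chen and Loris set their starting rule against the common stopping rule
\begin{equation}\label{eq:test}
N(v_n^k-v_n^{k-1})\leq\epsilon ,
\end{equation}
with $N$ the Euclidean norm, and caution that the latter need not ensure convergence of the outer loop.

In this paper we ask what happens when the two rules are used together. Each inner loop is warm-started, performs at least $\kmin$ and at most $\kmax\leq\infty$ iterations, and stops in between as soon as (\ref{eq:test}) holds. The tolerance $\epsilon$ is fixed. One might expect the test to be harmless, because $\kmin$ iterations already suffice and the test only adds work on subproblems that are poorly solved. However, the Lyapunov function of \cite{CL} depends on the length of the inner loop, so it gives no information when this length keeps changing.

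We show that, for $2\leq\kmin<\kmax\leq\infty$, \emph{the test (\ref{eq:test}) preserves convergence if and only if $N$ is a multiple of the Euclidean norm}. With the Euclidean norm the iterates converge to an exact minimizer, and the test requests only finitely many extra inner iterations in the whole run (Theorem~\ref{th:euclid}). With any other norm, such as the maximum norm or a weighted Euclidean norm with nearly equal weights, the extra iterations can sustain an oscillation forever (Theorem~\ref{th:cycle}). To our knowledge neither statement was known.

The convergence proof rests on a function of the residuals whose shape is dictated by the stopping rule. The closest idea that we know of is due to Laude and Patrinos \cite{LP}, who study an anisotropic proximal point algorithm through its residuals because distances to the solutions need not decrease. The counterexamples are based on parametric resonance, which is also known to destabilize numerical integrators with variable step size \cite{Skeel}. The difficulty here is that the resonant sequence of loop lengths cannot be imposed, but must be produced by the test itself.

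The next section describes the algorithm. Section~\ref{sec:results} contains the two theorems and their proofs.

\section{Nested Primal-Dual Algorithm with a Stopping Rule}\label{sec:algorithm}

Throughout, $f:\R^d\to\R$ is convex and $\nabla f$ is Lipschitz continuous with constant $L>0$. The functions $h:\R^d\to\R\cup\{+\infty\}$ and $g:\R^{d'}\to\R\cup\{+\infty\}$ are proper, convex and lower semi-continuous, and $A:\R^d\to\R^{d'}$ is linear. We write $F=f+h$. A star denotes the Fenchel conjugate, $\ri$ the relative interior, and $\|\cdot\|$ the Euclidean norm or the associated operator norm.

We first collect the facts from convex analysis that will be used.

\begin{definition}
The optimality operator of problem (\ref{eq:problem}) is
\[
\T(u,v)=\big(\partial F(u)+A^Tv\big)\times\big(\partial g^*(v)-Au\big).
\]
We also define the convex sets
\[
C_1=\dom F^*+A^T\dom g^*,\qquad C_2=\dom g-A\dom h .
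\]
\end{definition}
The operator $\T$ is monotone and has a closed graph. If $0\in\T(\hat u,\hat v)$, then $\hat u$ solves (\ref{eq:problem}).

\begin{lemma}\label{lem:range}
One has $\ri C_1\times\ri C_2\subset\ran\T\subset C_1\times C_2$. If $0\in\ri C_2$ and (\ref{eq:problem}) has a solution, then $\T$ has a zero.
\end{lemma}
\begin{proof}
The second inclusion is immediate. For the rest, consider the problem $\min_u F(u)-\langle p,u\rangle+g(Au+y)$. The Fenchel--Rockafellar theorem \cite[Corollary 31.2.1 and Theorem 31.3]{Rock} states the following. If $y\in\ri C_2$, there is no duality gap and the dual optimum is attained. If $p\in\ri C_1$, the primal optimum is attained. A primal and a dual solution with equal values satisfy $p\in\partial F(u)+A^Tv$ and $v\in\partial g(Au+y)$, which means that $(p,y)\in\T(u,v)$.
\end{proof}

\begin{definition}
Let $\hat h(y)=\min_u\frac12\|u-y\|^2+h(u)$ be the Moreau envelope of $h$. We put
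\[
\varphi(y)=\tfrac12\|y\|^2-\hat h(y),\qquad
B(y,y')=\varphi(y)-\varphi(y')-\langle\prox_h(y'),y-y'\rangle .
\]
\end{definition}

\begin{lemma}\label{lem:smooth}
The function $\varphi$ is convex and $\nabla\varphi=\prox_h$. If $u=\prox_h(y)$ and $u'=\prox_h(y')$, then
\begin{equation}\label{eq:bregman}
\|u-u'\|^2\leq 2B(y,y')\leq\|y-y'\|^2-\|y-y'-u+u'\|^2 .
\end{equation}
If $u,u'$ are arbitrary, $z=u-\nabla f(u)$ and $z'=u'-\nabla f(u')$, then
\begin{equation}\label{eq:forward}
\|z-z'\|^2\leq\|u-u'\|^2-(2/L-1)\|\nabla f(u)-\nabla f(u')\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The functions $\varphi$ and $\hat h$ are convex, with nonexpansive gradients $\prox_h$ and $I-\prox_h$ \cite{Moreau}. A convex function $\chi$ with $\ell$-Lipschitz gradient satisfies
\[
\chi(y)-\chi(y')-\langle\nabla\chi(y'),y-y'\rangle\geq\tfrac{1}{2\ell}\|\nabla\chi(y)-\nabla\chi(y')\|^2
\]
\cite[Theorem 2.1.5]{Nesterov}. Applied to $\varphi$ and to $\hat h$, this gives the two halves of (\ref{eq:bregman}). Applied to $f$ in both orders, it gives $\|\nabla f(u)-\nabla f(u')\|^2\leq L\langle\nabla f(u)-\nabla f(u'),u-u'\rangle$, and (\ref{eq:forward}) follows.
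\end{proof}

Algorithm~\ref{alg} approximates each step of (\ref{eq:proxgrad}) by the dual proximal-gradient loop of \cite{CL}, with the same starting rule and the same step size conditions. Subscripts count outer iterations and superscripts count inner ones.

\begin{algorithm}[ht]
\caption{Nested primal-dual algorithm with starting and stopping rule}\label{alg}
Choose $u_0$, $v_0$, $0<\alpha<2/L$, $0<\beta<1/\|A\|^2$, a norm $N$ on $\R^{d'}$, $\epsilon>0$, an integer $\kmin\geq1$ and $\kmax\in\{\kmin,\kmin+1,\ldots\}\cup\{\infty\}$.
\[
\begin{array}{l}
\text{for }n=0,1,\ldots:\\[1mm]
\left\{\begin{array}{l}
z_n=u_n-\alpha\nabla f(u_n),\quad v_n^0=v_n,\quad u_n^0=\prox_{\alpha h}(z_n-\alpha A^Tv_n^0)\\[2mm]
\text{for }k=1,2,\ldots:\\[1mm]
\quad\left\{\begin{array}{l}
v_n^k=\prox_{\beta\alpha^{-1}g^*}(v_n^{k-1}+\beta\alpha^{-1}Au_n^{k-1})\\[2mm]
u_n^k=\prox_{\alpha h}(z_n-\alpha A^Tv_n^k)
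\end{array}\right.\\[5mm]
\text{until }k=\kmax,\text{ or }k\geq\kmin\text{ and }N(v_n^k-v_n^{k-1})\leq\epsilon\\[2mm]
k_n=k,\quad u_{n+1}=u_n^{k_n},\quad v_{n+1}=v_n^{k_n}
\end{array}\right.
\end{array}
\]
\end{algorithm}

Apart from the stopping rule there is one difference with \cite{CL}, where the average of the inner primal iterates is returned. We return the last one, since that is the iterate which the test examines. For $\kmin=\kmax=1$ the two algorithms agree, and reduce to the methods of \cite{LV} (when $h=0$) and \cite{CHZ}.

The step sizes can be removed from the notation. Replace
\[
f,\quad h,\quad g,\quad A,\quad v,\quad\epsilon
\qquad\text{by}\qquad
\alpha f,\quad\alpha h,\quad\alpha g(\cdot/\sqrt\beta),\quad\sqrt\beta A,\quad\frac{\alpha v}{\sqrt\beta},\quad\frac{\alpha\epsilon}{\sqrt\beta}.
\]
This leaves $u_n^k$ and $k_n$ unchanged and multiplies $C_1$ and $C_2$ by positive constants. In the lemmas and proofs below we therefore take
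\[
\alpha=\beta=1,\qquad L<2,\qquad\|A\|<1 .
\]
The $n$-th inner loop is then the proximal-gradient algorithm with unit step for $\Phi_{z_n}$, where
\[
\Phi_z(v)=\varphi(z-A^Tv)+g^*(v).
\]
Its increments and residuals are denoted by
\[
\Delta_n^k=v_n^k-v_n^{k-1},\qquad\delta_n^k=u_n^k-u_n^{k-1},\qquad r_n^k=\Delta_n^k+A\delta_n^k .
\]
The definition of $v_n^k$ says that
\begin{equation}\label{eq:subgrad}
Au_n^k-r_n^k=Au_n^{k-1}-\Delta_n^k\in\partial g^*(v_n^k).
\end{equation}
We write $r_{n+1}=r_n^{k_n}$. Since $z_{n-1}-A^Tv_n-u_n\in\partial h(u_n)$, we have
\begin{equation}\label{eq:inclusion}
(z_{n-1}-z_n,\,-r_n)\in\T(u_n,v_n)\qquad(n\geq1).
\end{equation}

\section{Convergence Results}\label{sec:results}

Five lemmas prepare the convergence proof. The first compares two different subproblems, and the second describes a single inner loop.

\begin{lemma}\label{lem:compare}
Let $u'=\prox_h(z'-A^Tv')$ and $Au'-r'\in\partial g^*(v')$. For $z\in\R^d$ and $v\in\dom g^*$, put $u=\prox_h(z-A^Tv)$ and $u^\circ=\prox_h(z-A^Tv')$. Then
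\begin{multline*}
2\big(\Phi_z(v')-\Phi_z(v)-\langle r',v-v'\rangle\big)\\
\leq\|z-z'\|^2-\|u-u'\|^2-\|z-z'-u^\circ+u'\|^2 .
\end{multline*}
\end{lemma}
\begin{proof}
Let $y'=z'-A^Tv'$, $y^\circ=z-A^Tv'$ and $y=z-A^Tv$. We have
\begin{align*}
\varphi(y^\circ)-\varphi(y)&=B(y^\circ,y')-B(y,y')+\langle Au',v-v'\rangle,\\
g^*(v')-g^*(v)&\leq-\langle Au'-r',v-v'\rangle .
\end{align*}
Add these relations, and use (\ref{eq:bregman}) to bound $B(y^\circ,y')$ from above and $B(y,y')$ from below.
\end{proof}

If $0\in\T(\hat u,\hat v)$, the lemma applies with $z'=\hat z=\hat u-\nabla f(\hat u)$, $v'=\hat v$, $u'=\hat u$ and $r'=0$. It gives
\begin{equation}\label{eq:saddle}
\|\prox_h(z-A^Tv)-\hat u\|^2\leq\|z-\hat z\|^2+2\big(\Phi_z(v)-\Phi_z(\hat v)\big).
\end{equation}

The next lemma adapts known estimates for the proximal-gradient algorithm (compare \cite{FISTA,TV}).

\begin{lemma}\label{lem:inner}
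Within one inner loop, with the subscript $n$ omitted:
\begin{enumerate}
\item $\|\Delta^{k+1}\|\leq\|r^k\|\leq\|\Delta^k\|$;
\item $2\big(\Phi_z(v^{k-1})-\Phi_z(v^k)\big)\geq2\langle r^k,\Delta^k\rangle+\|\delta^k\|^2$;
\item $2\big(\Phi_z(v^k)-\Phi_z(v)\big)\leq\|v^{k-1}-v\|^2-\|v^k-v\|^2$ for all $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Firm nonexpansiveness of $\prox_h$ gives $\langle A^T\Delta^k,\delta^k\rangle\leq-\|\delta^k\|^2$. Hence $\|r^k\|^2\leq\|\Delta^k\|^2-2\|\delta^k\|^2+\|A\delta^k\|^2\leq\|\Delta^k\|^2$. By (\ref{eq:subgrad}) and monotonicity of $\partial g^*$ we have $\langle r^k-\Delta^{k+1},\Delta^{k+1}\rangle\geq0$. This proves point 1.

Point 2 is Lemma~\ref{lem:compare} with $z'=z$, $v'=v^k$ and $v=v^{k-1}$. It is trivial if $v^{k-1}\notin\dom g^*$.

The convex function $\psi(v)=\varphi(z-A^Tv)$ has a nonexpansive gradient, equal to $-Au^{k-1}$ at $v^{k-1}$. Together with (\ref{eq:subgrad}) this gives
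\begin{align*}
\psi(v^k)&\leq\psi(v)-\langle Au^{k-1},v^k-v\rangle+\tfrac12\|\Delta^k\|^2,\\
g^*(v^k)&\leq g^*(v)+\langle Au^{k-1}-\Delta^k,v^k-v\rangle .
\end{align*}
The sum of these inequalities is point 3.
\end{proof}

Point 3 with $v=v^{k-1}$ shows that each inner step lowers $\Phi_z$ by at least $\frac12\|\Delta^k\|^2$. If $\T$ has a zero $(\hat u,\hat v)$, then $\Phi_z$ is bounded below by (\ref{eq:saddle}), so every inner loop terminates, even when $\kmax=\infty$. Next, sum point 3 with $v=\hat v$ over the $n$-th loop and use $\Phi_{z_n}(v_{n+1})\leq\Phi_{z_n}(v_n^k)$. With (\ref{eq:saddle}) and (\ref{eq:forward}) one obtains
\begin{equation}\label{eq:fejer}
\|u_{n+1}-\hat u\|^2+\frac1{k_n}\|v_{n+1}-\hat v\|^2\leq\|u_n-\hat u\|^2+\frac1{k_n}\|v_n-\hat v\|^2 .
\end{equation}
This is the Lyapunov function of \cite{CL}, now for the last inner iterate. The inequalities (\ref{eq:fejer}) cannot be chained when $k_n$ goes up and down, so a second function is needed.

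In Lemmas~\ref{lem:stop}--\ref{lem:bounded} we assume that $\T$ has a zero, that $N=\|\cdot\|$, and that $\kmin\geq2$ or $h=0$. We put
\[
w_n^k=\begin{cases}\Delta_n^k&\text{if }h=0,\\ r_n^k&\text{otherwise,}\end{cases}
\qquad\qquad w_{n+1}=w_n^{k_n},
\]
and, with $k$ ranging over integers,
\begin{equation}\label{eq:H}
H(w)=\kmin\epsilon^2+\sup_{\kmin\leq k\leq\kmax}k\,\big(\|w\|^2-\epsilon^2\big).
\end{equation}
Note that $H(w)\geq\kmin\|w\|^2$, with equality when $\|w\|\leq\epsilon$. If $\kmax=\infty$, then $\|w_n\|\leq\epsilon$ by Lemma~\ref{lem:inner}. Thus $H(w_n)$ is always finite.

The following lemma is where the Euclidean norm matters. The stopping rule prolongs the loop when the increments are larger than $\epsilon$, and this is also when the supremum in (\ref{eq:H}) favours a large $k$.

\begin{lemma}\label{lem:stop}
For $n\geq1$,
\[
\sum_{k=1}^{k_n}\big(\|w_n^k\|^2-\|w_n\|^2\big)\geq H(w_{n+1})-H(w_n).
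\]
\end{lemma}
\begin{proof}
Put $t_k=\|w_n^k\|^2-\epsilon^2$. This sequence is nonincreasing by Lemma~\ref{lem:inner}. Since $k_n(\|w_n\|^2-\epsilon^2)\leq H(w_n)-\kmin\epsilon^2$, it suffices to show that
\begin{equation}\label{eq:sumt}
t_1+\cdots+t_{k_n}\geq H(w_{n+1})-\kmin\epsilon^2 .
\end{equation}
If $t_{k_n}>0$, then $\|\Delta_n^{k_n}\|>\epsilon$ and so $k_n=\kmax$. The right hand side is then $k_nt_{k_n}$, and (\ref{eq:sumt}) holds.

If $t_{k_n}\leq0$, the right hand side is $\kmin t_{k_n}$. It is then enough that at most $\kmin$ of the $t_k$ are negative. This is clear when $k_n=\kmin$. Otherwise the test failed at step $k_n-1$, so $\|\Delta_n^{k_n-1}\|>\epsilon$. If $h=0$, only $t_{k_n}$ can be negative. If $h\neq0$, Lemma~\ref{lem:inner} gives $t_k>0$ for $k\leq k_n-2$, so at most $2\leq\kmin$ terms are negative.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $E_n=\|u_n-u_{n-1}\|^2+H(w_n)$ and $c_A=(1-\|A\|^2)/4$. For $n\geq1$,
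\begin{equation}\label{eq:energy}
\begin{aligned}
E_n-E_{n+1}\geq{}&c_A\sum_{k=1}^{k_n}\big(\|\Delta_n^k-w_n\|^2+\|\delta_n^k\|^2\big)
+\|z_n-z_{n-1}-u_n^0+u_n\|^2\\
&+(2/L-1)\|\nabla f(u_n)-\nabla f(u_{n-1})\|^2 .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:compare} with $(z',v',r')=(z_{n-1},v_n,r_n)$ and $(z,v)=(z_n,v_{n+1})$. Because of the warm start, $\Phi_{z_n}(v_n)-\Phi_{z_n}(v_{n+1})$ is the total decrease along the $n$-th inner loop, and $v_{n+1}-v_n=\sum_k\Delta_n^k$. Point 2 of Lemma~\ref{lem:inner} therefore gives
\begin{equation}\label{eq:sumG}
\sum_{k=1}^{k_n}G_k\leq\|z_n-z_{n-1}\|^2-\|u_{n+1}-u_n\|^2-\|z_n-z_{n-1}-u_n^0+u_n\|^2 ,
\end{equation}
where $G_k=2\langle r_n^k-r_n,\Delta_n^k\rangle+\|\delta_n^k\|^2$. We claim that
\begin{equation}\label{eq:G}
G_k\geq\|w_n^k\|^2-\|w_n\|^2+c_A\big(\|\Delta_n^k-w_n\|^2+\|\delta_n^k\|^2\big).
\end{equation}
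If $h\neq0$, this follows from the identity
\[
G_k=\|r_n^k\|^2-\|r_n\|^2+\|\Delta_n^k-r_n\|^2+\|\delta_n^k\|^2-\|A\delta_n^k\|^2 .
\]
If $h=0$, then $\delta_n^k=-A^T\Delta_n^k$, $r_n^k=(I-AA^T)\Delta_n^k$ and $r_n=(I-AA^T)w_n$. With $e=\Delta_n^k-w_n$ one finds
\[
G_k=\|\Delta_n^k\|^2-\|w_n\|^2+\|e\|^2-\|A^Te\|^2+\|A^Tw_n\|^2 .
\]
Here $\|e\|^2-\|A^Te\|^2\geq4c_A\|e\|^2$ and $\|\delta_n^k\|^2\leq2\|e\|^2+2\|A^Tw_n\|^2$, so (\ref{eq:G}) holds again. Insert (\ref{eq:G}) in (\ref{eq:sumG}), and use Lemma~\ref{lem:stop} and (\ref{eq:forward}).
\end{proof}

As $E_n\geq0$, the right hand side of (\ref{eq:energy}) is summable over $n$. Recall also that $\|r_n^k-\Delta_n^k\|\leq\|\delta_n^k\|$. It follows that $u_n-u_{n-1}$ and $w_n$ are bounded and that, as $n\to\infty$,
\begin{gather}
\max_k\|\Delta_n^k-w_n\|\to0,\qquad w_{n+1}-w_n\to0,\qquad r_n-w_n\to0,\label{eq:slowv}\\
\nabla f(u_n)-\nabla f(u_{n-1})\to0,\qquad u_n^0-2u_n+u_{n-1}\to0 .\label{eq:slowu}
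\end{gather}
Thus the increments vary more and more slowly. A drift to infinity remains to be excluded.

\begin{lemma}\label{lem:bounded}
If $0\in\ri C_1$ and $0\in\ri C_2$, the sequence $(u_n,v_n)$ is bounded.
\end{lemma}
\begin{proof}
Suppose that $\tau_n=\max(\|u_n\|,\|v_n\|)$ is unbounded. There is a subsequence along which $\tau_n\geq\tau_{n-1}$, $\tau_n\to\infty$ and
\[
(u_n,v_n)/\tau_n\to(\bar u,\bar v),\qquad u_{n-1}-u_n\to p,\qquad-r_n\to y .
\]
By (\ref{eq:slowu}) we also have $z_{n-1}-z_n\to p$. So $p\in\overline{C_1}$ and $y\in\overline{C_2}$, by (\ref{eq:inclusion}) and Lemma~\ref{lem:range}. Write the monotonicity inequality between (\ref{eq:inclusion}) and a fixed point of the graph of $\T$, divide by $\tau_n$ and pass to the limit. This gives
\[
\langle\bar u,p-p'\rangle+\langle\bar v,y-y'\rangle\geq0
\]
for all $(p',y')\in\ran\T$, and hence, by Lemma~\ref{lem:range}, for all $(p',y')\in\overline{C_1}\times\overline{C_2}$. Since this set is a product, we may take $y'=y$ or $p'=p$. We obtain
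\begin{equation}\label{eq:split}
\langle\bar u,p\rangle\geq\sup_{p'\in C_1}\langle\bar u,p'\rangle,\qquad
\langle\bar v,y\rangle\geq\sup_{y'\in C_2}\langle\bar v,y'\rangle .
\end{equation}
For all $n\geq1$ we have $u_{n-1}-u_n\in\nabla f(u_{n-1})+\partial h(u_n)+A^Tv_n\subset C_1$, and $-\Delta_n^k\in C_2$ by (\ref{eq:subgrad}). So $\bar u$ and $\bar v$ lie in the linear spans of $C_1$ and $C_2$. By assumption, $t\bar u\in C_1$ and $t\bar v\in C_2$ for some $t>0$. Then (\ref{eq:split}) gives
\[
\langle\bar u,p\rangle\geq t\|\bar u\|^2,\qquad\langle\bar v,y\rangle\geq t\|\bar v\|^2 .
\]

Suppose $\tau_n=\|u_n\|$ for infinitely many indices of the subsequence. Then $\|\bar u\|=1$. For these indices $\|u_n\|\geq\|u_{n-1}\|$, so $\langle u_n,u_{n-1}-u_n\rangle\leq0$. Hence $\langle\bar u,p\rangle\leq0$, a contradiction.

Otherwise $\|\bar v\|=1$, and $\langle v_n,v_{n-1}-v_n\rangle\leq0$ for all large indices of the subsequence. By (\ref{eq:slowv}), $(v_{n-1}-v_n)/k_{n-1}\to y$. Hence $\langle\bar v,y\rangle\leq0$, again a contradiction.
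\end{proof}

We can now prove the first main result. It holds under either of two assumptions:
\begin{itemize}
\item[(A)] $g$ is Lipschitz continuous on $\R^{d'}$ and problem (\ref{eq:problem}) has a solution;
\item[(B)] $0\in\ri C_1$ and $0\in\ri C_2$.
\end{itemize}
Assumption (A) covers total variation and all other penalties given by a norm. Assumption (B) consists of the usual qualification conditions for the problem and its dual. It holds in particular when $0\in\ri C_2$ and the set of minimizers is nonempty and bounded. Indeed, $C_1$ is then the domain of $(F+g\circ A)^*$, which has the origin in its interior \cite[Theorem 27.1]{Rock}.

\begin{theorem}\label{th:euclid}
Assume (A) or (B). Let $N$ be the Euclidean norm, $\epsilon>0$, $0<\alpha<2/L$ and $0<\beta<1/\|A\|^2$. Let $\kmin\leq\kmax\leq\infty$, with $\kmin\geq2$ if $h\neq0$. Then, from any starting point, the sequence $(u_n,v_n)$ of Algorithm~\ref{alg} converges to a zero of $\T$. In particular $u_n$ converges to a solution of (\ref{eq:problem}). Moreover $k_n=\kmin$ for all but finitely many $n$.
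\end{theorem}
\begin{proof}
By Lemma~\ref{lem:range}, $\T$ has a zero. The sequence $v_n$ is bounded: under (A) because $\dom g^*$ is bounded, and under (B) by Lemma~\ref{lem:bounded}. For fixed $m$, (\ref{eq:slowv}) gives
\[
v_{n+m}-v_n=(k_n+\cdots+k_{n+m-1})\big(w_n+o(1)\big)\qquad(n\to\infty).
\]
Therefore $\limsup\|w_n\|\leq2\sup_n\|v_n\|/m$ for every $m$, so $w_n\to0$. By (\ref{eq:slowv}), $r_n\to0$ and $\max_k\|\Delta_n^k\|\to0$. From some index on, the test is thus passed the first time it is made, and $k_n=\kmin$.

From that index on the inequalities (\ref{eq:fejer}) can be chained, so $u_n$ is bounded. We have $\|u_{n+1}-u_n^0\|\leq\|v_{n+1}-v_n\|\to0$, and (\ref{eq:slowu}) gives $u_{n+1}-2u_n+u_{n-1}\to0$. Hence $u_{n+m}-u_n=m(u_n-u_{n-1})+o(1)$ for each fixed $m$. As before, boundedness forces $u_n-u_{n-1}\to0$.

The left hand side of (\ref{eq:inclusion}) now tends to zero, so every limit point of $(u_n,v_n)$ is a zero of $\T$. Taking such a point as $(\hat u,\hat v)$ in (\ref{eq:fejer}) shows that the whole sequence converges to it.
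\end{proof}

The same proof shows that, for $\kmin=\kmax$, the existence of a zero of $\T$ can replace (A) and (B), because (\ref{eq:fejer}) then bounds $v_n$.

Under (A) the extra work admits a bound that is independent of the dimension. With $\alpha=\beta=1$ and $D$ the diameter of $\dom g^*$,
\begin{equation}\label{eq:count}
\sum_{n\geq1}(k_n-\kmin)\leq\frac{64\,D^2E_1}{(1-\|A\|^2)\,\epsilon^4}.
\end{equation}
To see this, list the increments $\Delta_n^k$ with $n\geq1$ in chronological order as $\Delta_{(1)},\Delta_{(2)},\ldots$ Compare consecutive terms through $w_n$ inside the $n$-th loop, and through $w_{n+1}$ at its end, where $\|\Delta_n^{k_n}-w_{n+1}\|\leq\|\delta_n^{k_n}\|$. Then (\ref{eq:energy}) gives
\[
S=\sum_j\|\Delta_{(j+1)}-\Delta_{(j)}\|^2\leq4E_1/c_A .
\]
Let $m=\lfloor2D/\epsilon\rfloor+1$, and let $\bar\Delta_{(j)}$ be the mean of $\Delta_{(j)},\ldots,\Delta_{(j+m-1)}$. Their sum telescopes, so $\|\bar\Delta_{(j)}\|\leq D/m\leq\epsilon/2$. The triangle inequality in $\ell^2$ gives
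\[
\sum_j\|\Delta_{(j)}-\bar\Delta_{(j)}\|^2\leq\Big(\frac{m-1}2\Big)^2S\leq\frac{D^2S}{\epsilon^2}.
\]
Each failed test contributes at least $\epsilon^2/4$ to the left hand side, which proves (\ref{eq:count}).

Since all norms on $\R^{d'}$ are equivalent, one might think that changing the norm is no more serious than changing $\epsilon$. The second main result shows otherwise.

\begin{theorem}\label{th:cycle}
Let $N$ be a norm on $\R^{d'}$ that is not a multiple of the Euclidean norm. Let $\alpha,\beta,\epsilon>0$ and $1\leq\kmin<\kmax\leq\infty$. There is a problem (\ref{eq:problem}) with $d=2$, $h=0$, $g=\Lambda\|\cdot\|_1$ and $f$ a strongly convex quadratic, and there is a starting point, for which the sequence $u_n$ of Algorithm~\ref{alg} is periodic and not constant. The sequence $u_n$ fails to converge for all starting points in a neighbourhood of this one. The numbers $\alpha L$ and $\beta\|A\|^2$ can be taken arbitrarily small.
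\end{theorem}
\begin{proof}
We first work with $g^*=0$ and return to $g=\Lambda\|\cdot\|_1$ in the last step. The iteration is then homogeneous, so it suffices to find a cycle for one value of $\epsilon$.

\emph{Step 1: reduction to two scalar recurrences.} Let $e_1,e_2\in\R^{d'}$ be orthonormal, and identify their span with $\R^2$. The basis will be chosen with the help of the following fact. A quadratic form of positive trace on a Euclidean plane is positive on both vectors of some orthonormal basis, namely the bisectors of its principal axes.

Let $Q$ and $R$ be diagonal $2\times2$ matrices with diagonal entries in $(0,1)$, and take
\[
f(u)=\tfrac12\langle u,(I-R)u\rangle,\qquad A=(e_1\ e_2)(I-Q)^{1/2}.
\]
Then $u_n^k=Ru_n-A^Tv_n^k=Q^ku_n^0$ and $\Delta_n^k=Au_n^{k-1}$. Define $u_{-1}$ by $u_0=Ru_{-1}-A^Tv_0$. Any value of $u_{-1}$ can be obtained by choosing $v_0$. With $x_n=Au_n$ and $\kappa_n=k_{n-1}$ we get
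\begin{equation}\label{eq:rec}
x_n=Q^{\kappa_n}\big(x_{n-1}+R(x_{n-1}-x_{n-2})\big),\qquad
\Delta_{n-1}^k=Q^{k-1-\kappa_n}x_n .
\end{equation}
We prescribe an $M$-periodic sequence of lengths,
\[
\kappa_n=a\quad(1\leq n\leq m),\qquad\kappa_n=b\quad(m<n\leq M),
\]
and consider the recurrence for all $n\in\mathbb{Z}$. We will choose $Q$ and $R$ so that it has a solution with $x_{n+M}=-x_n$, and then check that the stopping rule selects exactly these lengths. Put $\theta=\pi/M$. All asymptotic statements refer to $M\to\infty$, with $a$ and $b$ fixed.

Consider one of the two coordinates. We denote the corresponding entries of $Q$ and $R$ by $q$ and $\rho$, and use the same symbol for a vector and for its coordinate. The recurrence reads
\begin{equation}\label{eq:second}
x_n-2x_{n-1}+x_{n-2}=(1-q^{-\kappa_n})x_n-(1-\rho)(x_{n-1}-x_{n-2}).
\end{equation}
We parametrize $q,\rho>0$ by a complex number $\xi=o(1)$ through
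\[
\lambda=e^{\ii\theta-\xi/M},\qquad q^b=1-|1-\lambda|^2,\qquad\rho=|\lambda|^2/q^b .
\]
Then $q^b(1+\rho)=\lambda+\bar\lambda$ and $\rho^{-1}=2\re\lambda^{-1}-1$. Expansion gives
\begin{equation}\label{eq:qrho}
\begin{aligned}
1-q&=\frac{\theta^2}b\big(1+O(|\xi|+\theta)\big),\\
\rho^{-1}-1&=\frac{2\theta}\pi\re\xi-\theta^2\big(1+O(|\xi|+\theta)\big).
\end{aligned}
\end{equation}
So $q$ and $\rho$ tend to $1$, and for large $M$ both lie in $(0,1)$ provided that
\begin{equation}\label{eq:admissible}
\re\xi\geq2\theta .
\end{equation}
In terms of $Z_n=x_n-\bar\lambda x_{n-1}$ the recurrence becomes
\begin{equation}\label{eq:Z}
Z_n=\begin{cases}\lambda Z_{n-1}+\gamma x_n&(1\leq n\leq m),\\ \lambda Z_{n-1}&(m<n\leq M),\end{cases}
\end{equation}
where $\gamma=1-q^{b-a}=\frac{b-a}b\theta^2(1+o(1))$. We also have
\begin{equation}\label{eq:xZ}
\lambda^M=-e^{-\xi},\qquad x_n=\im(\lambda Z_n)/\im\lambda .
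\end{equation}
Since $\lambda$ is not real, the equation $Z_M=-Z_0$ implies $x_{n+M}=-x_n$ for all $n$. We solve this equation for $\xi$, separately in each coordinate.

\emph{Step 2: the case $\kmax<\infty$.} Take $a=\kmin$, $b=\kmax$ and $\epsilon=1$. The orbit will enter the unit ball of $N$ at a point $P'$ and leave it at a point $P$ that is farther from the origin.

By assumption there are $P,P'$ with $N(P)=N(P')=1$ and $\|P\|>\|P'\|$. We may assume $N(P+P')<2$. If this fails and $N(P-P')<2$, replace $P'$ by $-P'$. If it fails and $N(P-P')=2$, replace $P'$ by the point $(1-s)P'-sP$ of the unit sphere of $N$, with $s>0$ small. In the plane spanned by $P$ and $P'$, the form $\langle P,\cdot\rangle^2-\langle P',\cdot\rangle^2$ has positive trace. We can thus choose $e_1,e_2$ so that $P^2>P'^2$ in both coordinates.

Let $W=P-P'$ and $\ell_n=P'+\frac{n-1/2}mW$. The convex function $t\mapsto N(P'+tW)$ equals $1$ at $t=0$ and $t=1$, and is smaller at $t=1/2$. Hence there is $c>0$, independent of $m$, such that
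\begin{equation}\label{eq:line}
N(\ell_n)\leq1-\frac cm\quad(1\leq n\leq m),\qquad N(\ell_n)\geq1+\frac cm\quad\text{for all other }n\in\mathbb{Z}.
\end{equation}
Take $m=\nu^3$ and $M=\nu^5$ with $\nu\to\infty$, so that
\[
m\theta\to0,\qquad m^2\theta\to\infty,\qquad m^3\theta^2\to0 .
\]
Set $x_{-1}=\ell_{-1}$ and $x_0=\ell_0$, and let $\xi$ range over the disc $|\xi|\leq m\theta$.

Fix an integer $T\geq2$, and let $\Sigma$ be the largest modulus of a second difference of $x_n$ on $|n|\leq Tm$. On this range $x_n-\ell_n=O(m^2\Sigma)$ and $x_n-x_{n-1}=O(1/m+m\Sigma)$. By (\ref{eq:qrho}), the two coefficients on the right of (\ref{eq:second}) are $O(\theta^2)$ and $O(m\theta^2)$. Therefore $\Sigma=O(\theta^2+m^2\theta^2\Sigma)$, so $\Sigma=O(\theta^2)$. Uniformly in $\xi$, we conclude that
\begin{equation}\label{eq:near}
x_n=\ell_n+O(m^2\theta^2)=\ell_n+o(1/m)\qquad(|n|\leq Tm).
\end{equation}

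By (\ref{eq:Z}) and (\ref{eq:xZ}), $Z_M=-Z_0$ holds if
\begin{equation}\label{eq:fix}
\xi=\log\Big(1+\frac\gamma{Z_0}\sum_{n=1}^m\lambda^{-n}x_n\Big).
\end{equation}
We have $Z_0=\frac Wm(1+O(m\theta))$, and by (\ref{eq:near}) the sum equals $m\big(\frac{P+P'}2+o(1)\big)$. The right hand side of (\ref{eq:fix}) is thus
\[
m^2\theta^2\Big(\frac{b-a}{2b}\,\frac{P+P'}{P-P'}+o(1)\Big),
\]
uniformly on the disc. For large $\nu$ it maps the disc continuously into itself, and Brouwer's theorem provides a solution. The leading coefficient is positive because $P^2>P'^2$. As $m^2\theta\to\infty$, condition (\ref{eq:admissible}) holds.

For $m\leq n\leq M$ we now have $Z_n=e^\xi\lambda^nZ_0$. So $\lambda Z_n=e^{\ii n\theta}\frac Wm(1+O(m\theta))$, and (\ref{eq:xZ}) gives
\[
x_n=\frac{\sin n\theta}{m\theta}\,W+O(1),
\]
with a constant that does not depend on $T$. This holds in both coordinates, and hence for the vectors. For $Tm\leq n\leq M-Tm$ we have $\sin n\theta\geq\frac2\pi Tm\theta$. We fix $T$ so large that $N(x_n)\geq2$ on this range. The other indices are covered by (\ref{eq:line}), (\ref{eq:near}) and $x_n=-x_{n-M}$. For large $\nu$ we obtain
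\[
N(x_n)\leq1-\frac c{2m}\quad(1\leq n\leq m),\qquad N(x_n)\geq1+\frac c{2m}\quad(m<n\leq M).
\]
By (\ref{eq:rec}), $N(\Delta_{n-1}^k)=N(x_n)(1+O(\theta^2))$, and $\theta^2=o(1/m)$. So the test is passed at $k=\kmin$ for $1\leq n\leq m$, and is never passed for $m<n\leq M$. These are the prescribed lengths, and all the inequalities are strict.

\emph{Step 3: the case $\kmax=\infty$.} Take $m=1$, $b=\kmin$, $a=b+J$ and $M$ even, with $J$ to be chosen. The orbit will now stay in the unit ball of $N$, and touch its boundary at a point where the tangent is not orthogonal to the radius.

Restrict $N$ to a plane on which it is not a multiple of the Euclidean norm. On the Euclidean unit circle, $N$ is Lipschitz and not constant, so its derivative is nonzero on a set of positive measure. By Alexandrov's theorem \cite[Section 6.4]{EG}, a finite convex function has a second order Taylor expansion almost everywhere. By homogeneity there is thus a point $P$ with $N(P)=1$ at which $N$ has such an expansion and $\nabla N(P)$ is not parallel to $P$.

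Choose $W$ in the plane, orthogonal to $\nabla N(P)$, with $\langle P,W\rangle<0$. Then $N(P+sW)^2\leq1+Cs^2$ for small $s$. By the triangle inequality this holds for all $s$, with a larger $C$. After shrinking $W$ we have, by homogeneity,
\begin{equation}\label{eq:ellipse}
N(tP+sW)^2\leq t^2+\tfrac12s^2\qquad(s,t\in\R).
\end{equation}
The form $-\langle P,\cdot\rangle\langle W,\cdot\rangle$ has positive trace. We choose $e_1,e_2$ so that $PW<0$ in both coordinates, and then fix $J$ so that, in both coordinates,
\[
-\frac Jb\,\frac{PW}{P^2+W^2}\geq3 .
\]

Set $x_0=P\cos\theta-W\sin\theta$ and $x_1=P$, and let $|\xi|\leq2J\theta$. Then $Z_1=\theta(W+\ii P)+O(\theta^2)$. Since $Z_M=\lambda^{M-1}Z_1$ and $\lambda Z_0=Z_1-\gamma P$, the equation $Z_M=-Z_0$ holds if
\[
\xi=-\log\Big(1-\frac{\gamma P}{Z_1}\Big).
\]
The right hand side equals $\theta\big(-\frac Jb\frac P{W+\ii P}+o(1)\big)$, uniformly on the disc. Brouwer's theorem again gives a solution, and (\ref{eq:admissible}) holds by the choice of $J$.

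For this solution $Z_n=O(\theta)$ for all $n$. Hence $x_n=O(1)$ and $x_n-x_{n-1}=O(\theta)$. Now (\ref{eq:second}) and (\ref{eq:qrho}) give, for the vectors,
\[
x_n-2\cos\theta\,x_{n-1}+x_{n-2}=(1-\kappa_n/b)\,\theta^2x_n+O(\theta^3).
\]
The fundamental solution of the left hand side is $\sin(j\theta)/\sin\theta$, whose modulus is at most $|j|$. Solving forwards and backwards from $x_0$ and $x_1$, we find for $1\leq j\leq M/2$ that
\begin{align*}
x_{1+j}&=P\cos j\theta+W\sin j\theta+O(j^2\theta^3),\\
x_{1-j}&=P(\cos j\theta-\sigma_j)-W\sin j\theta+O(j^2\theta^3),
\end{align*}
where $\sigma_j=\frac Jb\theta^2\sin((j-1)\theta)/\sin\theta$. As $\cos j\theta\geq0$ and $0\leq\sigma_j=O(j\theta^2)$, inequality (\ref{eq:ellipse}) yields
\[
N(x_{1\pm j})\leq1-\tfrac14\sin^2j\theta+O(j^2\theta^3).
\]
Since $\sin j\theta\geq2j\theta/\pi$, for large $M$ we have $N(x_n)\leq1=N(x_1)$ for all $n$. Finally, (\ref{eq:rec}) and (\ref{eq:qrho}) give
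\[
N(\Delta_{n-1}^k)=N(x_n)\Big(1+(\kappa_n+1-k)\frac{\theta^2}b+O(\theta^3)\Big).
\]
Take $\epsilon=1+3\theta^2/(2b)$. The test is passed at $k=\kappa_n$ for every $n$, and for $n=1$ it fails at every $k<a$. These are again the prescribed lengths, with strict inequalities.

\emph{Step 4: nearby starting points.} With the lengths prescribed, the iteration is linear. In each coordinate, its matrix over $M$ steps has the eigenvalue $-1$ and the determinant $\prod_{n=1}^M\rho q^{\kappa_n}\in(0,1)$. Its powers are therefore bounded. The component of $v_n$ orthogonal to $e_1$ and $e_2$ is constant. So orbits that start close to the periodic one stay uniformly close to it. They give the same outcome in every test, so they are orbits of Algorithm~\ref{alg}, and their primal parts do not converge.

All dual iterates of these orbits lie in a bounded set. For $g=\Lambda\|\cdot\|_1$, the map $\prox_{g^*}$ is the projection on $[-\Lambda,\Lambda]^{d'}$, so the orbits are unchanged when $\Lambda$ is large. Lastly, $L$ and $\|A\|$ tend to zero by (\ref{eq:qrho}).
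\end{proof}

The problems of Theorem~\ref{th:cycle} satisfy both (A) and (B). By Theorem~\ref{th:euclid} the algorithm solves them if every inner loop is cut off after $\kmin$ steps, so the failure is caused entirely by the additional inner iterations. The cycle need not be small in comparison with the tolerance: in Step 2 the ratio $\max_nN(\Delta_n^{k_n})/\epsilon$ is of order $\nu^2$. Together the two theorems give the announced characterization.

\begin{corollary}
Let $\epsilon>0$ and $2\leq\kmin<\kmax\leq\infty$. Algorithm~\ref{alg} converges for all problems satisfying (A) or (B), all admissible step sizes and all starting points if and only if $N$ is a multiple of the Euclidean norm. Among problems with $h=0$, the same is true for $\kmin=1$.
\end{corollary}

The duality gap of the subproblem is the usual certificate of inner accuracy when tolerances decrease (see e.g.\ \cite{RC}). With a fixed tolerance it does not share the property of the Euclidean test.

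\begin{corollary}
Let $d'\geq2$. The conclusion of Theorem~\ref{th:cycle} also holds when the test (\ref{eq:test}) is replaced by
\[
g(Au_n^k)+g^*(v_n^k)-\langle Au_n^k,v_n^k\rangle\leq\epsilon .
\]
\end{corollary}
\begin{proof}
Use the orbits constructed for $N=\|\cdot\|_1$. Along them $Au_n^k=Q\Delta_n^k$, so the gap divided by $\Lambda$ equals $N(Q\Delta_n^k)+O(1/\Lambda)$. The test $N(Q\Delta_n^k)\leq\epsilon'$ selects the prescribed lengths, with strict inequalities, if we take $\epsilon'=1$ in Step 2 and $\epsilon'=1+\theta^2/(2b)$ in Step 3. For large $\Lambda$, so does the gap test with tolerance $\Lambda\epsilon'$. Multiplying $u$, $v$ and $\Lambda$ by $s>0$ multiplies the gap by $s^2$, so every tolerance is obtained.
\end{proof}

Theorem~\ref{th:euclid} does not cover $\kmin=1$ with $h\neq0$, and we do not know whether it holds in that case. It does hold if the test is replaced by $\|r_n^k\|\leq\epsilon$. At most one term $t_k$ in the proof of Lemma~\ref{lem:stop} is then negative, and the rest of the argument is unchanged.

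\section{Conclusions}

A nested primal-dual algorithm was studied in which a warm start is combined with a stopping test of fixed tolerance. When the dual increment is measured in the Euclidean norm, the iterates converge to an exact minimizer under the step size conditions of \cite{CL}. The test acts only during a finite initial phase, after which the starting rule alone completes the work. The tolerance and the maximal loop length can therefore be chosen on grounds of efficiency only.

Any other norm can destroy convergence, and so can a test on the duality gap. The examples have a simple interpretation. For small step sizes the outer loop behaves like a weakly damped oscillator whose stiffness is proportional to the length of the inner loop. Raising the stiffness at a point $x$ adds an amount of energy proportional to $\|x\|^2$, and lowering it removes such an amount. The two cancel when all switches take place on a Euclidean sphere. On the sphere of any other norm, some orbit gains energy. More accurate solution of the subproblems is thus not always harmless.

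The examples are worst-case constructions, and we make no claim about how often such cycles occur in applications. Besides the case $\kmin=1$, $h\neq0$, two questions are left open. The first is whether (A) and (B) can be weakened to the mere existence of a zero of $\T$. The second is whether Theorem~\ref{th:euclid} remains true when the inner primal iterates are averaged, as in \cite{CL,BPR}, over loops of varying length.

\end{document}
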